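# Reproducing Locally Differentially Private Surveys from Locally *l*-Diverse Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under local $l$-diversity, a respondent reports a set of $l$ out of $k$ categories, consisting of the true one and $l-1$ random decoys. We ask when this single response can replace *every* $\epsilon$-locally differentially private (LDP) design, in the sense that each of them can be reproduced exactly by randomizing it further. Let $\rho=(k-l)/[l(k-1)]$, where $2\le l<k$. We prove that the threshold for $\epsilon$ is asymptotic to $\sqrt{8\rho/\pi}$ as $l$ and $k-l$ tend to infinity. For one decoy and even $k$, it is exactly $\ln(3-4/k)$. We also prove that interaction changes the threshold by at most a constant factor. If $e^\epsilon\le 1+\sqrt\rho/35$, any finite, fully interactive $\epsilon$-LDP survey can be reproduced exactly from one $l$-diverse response per person, collected in advance. Finally, we find all $\epsilon$ for which the usual $l$-diversity estimator is at least as precise as every unbiased estimator under every $\epsilon$-LDP design, for all linear parameters and all populations.

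**Key words and Phrases:** Blackwell order; convex order; interactive protocol; parity; randomized response.

## 1. Introduction

A randomized response (RR) design is usually chosen before all uses of the data are known. This is a real difficulty under local differential privacy (LDP), because a design that suits one question may be useless for another. It is therefore of interest to find one masked response that can later stand in for whichever LDP design turns out to be needed.

Let $X\in\{1,\ldots,k\}$ be a respondent's category, with probability vector $\boldsymbol\pi$. An RR design $Q$ has one row $q_z\in\mathbb R^k$ for each of finitely many outputs $z$, where $q_z(x)=\Pr(Z=z\mid X=x)$. Its *parity* is at most $\gamma$ if $\max_x q_z(x)\le\gamma\min_x q_z(x)$ for all $z$. These designs form the class $\mathcal C_\gamma$, and they are the $\epsilon$-LDP designs for $\epsilon=\ln\gamma$. Nayak and Zhai (2019) proposed the locally $l$-diverse design $P_{k,l}$, whose output $S$ is uniformly distributed over the $l$-sets containing $X$. Throughout, $2\le l<k$ and
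$$\rho=\frac{k-l}{l(k-1)}.$$

Nayak and Zhai compared $P_{k,l}$ with a minimax LDP design having the same total variance. That comparison concerns one competitor and one loss function. We ask instead: *for which $\gamma$ is $P_{k,l}$ at least as good as every design in $\mathcal C_\gamma$, in every decision problem?*

An elementary linear rule shows that $\epsilon$ of order $1/l$ is sufficient. Our main finding is that the correct order is $\sqrt\rho$, which is $1/\sqrt l$ up to a constant when $k\ge2l$, however large $k$ may be. We obtain the sharp constant as $\min(l,k-l)\to\infty$, and the exact threshold for $l=2$ and even $k$. We then show that the same order holds when a respondent may be questioned repeatedly and adaptively.

Section 2 reviews related work. Section 3 gives the thresholds for single designs and compares them with a threshold based on variances. Section 4 treats interactive surveys, and Section 5 discusses what remains open. The longer proofs are in the appendix.

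## 2. A Brief Review of Design Comparisons

We use the ordering of Blackwell (1953), which Nayak and Zhai applied to average security.

**Definition 2.1.** *A design $P$ reproduces $Q$, written $P\succeq Q$, if $Q=CP$ for a transition probability matrix $C$. We let $\gamma_*(k,l)$ be the supremum of all $\gamma$ such that $P_{k,l}\succeq Q$ for every $Q\in\mathcal C_\gamma$.*

If $P\succeq Q$, every risk function attainable under $Q$ is attainable under $P$ with the same sample size.

For a binary variable, Warner's (1965) design with parity $\gamma$ reproduces all of $\mathcal C_\gamma$ (Kairouz et al., 2016). Vadhan and Wang (2021) extended this to interactive mechanisms with two fixed inputs. For $k\ge3$, no member of $\mathcal C_\gamma$ plays this role. Indeed, Zhang (2026) showed that the fraction of the optimal value of information that one LDP design can guarantee over all decision problems is only $1/(2^{k-1}-1)$. Interaction also matters for large $k$. Joseph et al. (2019) simulated fully interactive protocols by sequential ones using additional respondents, and Joseph et al. (2020) proved exponential separations between the two types.

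The design $P_{k,l}$ belongs to the class of subset privacy mechanisms, for which Wang and Ding (2021) developed estimators and tests. Our problem is also related to the construction of independent signals having prescribed joint laws with a common state. He et al. (2021) characterized the optimal such structures for two signals and a binary state, and gave necessary conditions for feasibility more generally. Gladkov et al. (2020) showed that consistent marginals can be joined when their densities are close enough to constant. We have not found the threshold $\gamma_*(k,l)$, or its interactive version, in earlier work.

## 3. Reproducing Parity Bounded Designs

### 3.1. Bounds for All $k$ and $l$

Write $P=P_{k,l}$ and $q(A)=\sum_{x\in A}q(x)$. For a function $g$ of $S$, the vector $P'g$ has entries $E[g(S)\mid X=x]$. So, $P\succeq Q$ means that there are functions $g_z\ge0$ with $\sum_zg_z=1$ and $P'g_z=q_z$.

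The method of moments estimator of Nayak and Zhai suggests the rule
$$g_z(S)=q_z(S)-\frac{l-1}{k-l}\,q_z(S^c).\tag{3.1}$$
It satisfies both equations, but it is nonnegative for all $Q\in\mathcal C_\gamma$ only when $\gamma\le l/(l-1)$. Nonlinear rules do much better. Let
$$\beta=\min_{u\ne0}\frac{\|Pu\|_1}{\|u\|_1}.$$
We write $E_0$ for expectation when $S$ is a uniformly distributed $l$-set. Under this law, $N_a=|S\cap\{1,\ldots,a\}|$ is hypergeometric.

**Theorem 3.1.** *For $2\le l<k$,*
$$1+\beta\le\gamma_*(k,l)\le\frac{1+\beta}{1-\beta}.\tag{3.2}$$
*Moreover, with $a$ and $c$ ranging over integers,*
$$\beta=\min_{1\le a<k,\ 0\le c\le l}\ \frac{k\,E_0|N_a-c|}{a(l-c)+(k-a)c},\qquad \frac{\sqrt\rho}{7}\le\beta\le\sqrt{\frac{k\rho}{k-1}}.\tag{3.3}$$

Since $k\rho/(k-1)<1/2$, it follows that $\sqrt\rho/7\le\gamma_*-1\le9\sqrt\rho$.

No other $l$-diverse design has a larger threshold, in the following sense. Suppose that under a design $R$, an intruder with a uniform prior never assigns posterior probability above $1/l$ to a category. Each row of $R$ is then a nonnegative combination of indicators of $l$-sets, so $R$ is reproduced by a design with rows $\lambda_S1_S$. If $R$ reproduces all of $\mathcal C_\gamma$, so does this design, and so does each relabeling of it. Averaging the resulting representations of a given $Q$ over all relabelings replaces $\lambda_S$ by a constant. Hence $P_{k,l}\succeq Q$.

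### 3.2. Sharp Thresholds

The upper bound in (3.2) comes from designs with two outputs. Our first main result says that, asymptotically, designs with arbitrarily many outputs are no harder to reproduce.

**Theorem 3.2.** *As $\min(l,k-l)\to\infty$, with no other restriction on $k$ and $l$,*
$$\ln\gamma_*(k,l)=(1+o(1))\sqrt{\frac{8\rho}{\pi}}.$$

Thus, for small $\epsilon$ and $k$ much larger than $\epsilon^{-2}$, a respondent can hide among about $2.55/\epsilon^2$ categories and still supply whatever any $\epsilon$-LDP design would have supplied.

For one decoy and even $k$, the upper bound in (3.2) is attained.

**Theorem 3.3.** *If $k\ge4$ is even, then $\gamma_*(k,2)=3-4/k$. If $k\ge3$ is odd, then $3-4/k\le\gamma_*(k,2)\le3-4/(k+1)$.*

In particular, fix any $\epsilon<\ln3$. For all large $k$, the true category together with one random decoy is at least as informative as every $\epsilon$-LDP response.

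### 3.3. Comparison by Variances

A weaker requirement is to match LDP only in unbiased estimation of linear parameters $f'\boldsymbol\pi$. For the method of moments estimator $\hat{\boldsymbol\pi}_*$, the estimate $f'\hat{\boldsymbol\pi}_*$ is the sample mean of $\psi(S)=f(S)-\frac{l-1}{k-l}f(S^c)$. Let
$$\Lambda=\frac{4(l-1)\lfloor(k-1)^2/4\rfloor}{(k-l)(k-2)},$$
which equals $1/\rho-1$ for even $k$.

**Theorem 3.4.** *Let $2\le l<k$ and $\gamma>1$, and consider random samples of a common size $n$. The following are equivalent.*

*(i) For every $f\in\mathbb R^k$, every $Q\in\mathcal C_\gamma$ and every unbiased estimator $T$ of $f'\boldsymbol\pi$ under $Q$, we have $\mathrm{Var}(f'\hat{\boldsymbol\pi}_*)\le\mathrm{Var}(T)$ at all $\boldsymbol\pi$.*

*(ii) $\Lambda(\gamma-1)^2\le\min\{4\gamma,\,2\gamma+4\}$.*

Let $\gamma_V$ be the largest $\gamma$ satisfying (ii). In the limit of Theorem 3.2, $\ln\gamma_V\sim2\sqrt\rho$. So, passing from variances to all decision problems reduces the permissible $\epsilon$ by the asymptotic factor $\sqrt{2/\pi}$.

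Table 1 compares $\gamma_V$ with the parity at which total variances are equal. The gap is wide because an LDP design may be tailored to the parameter of interest.

| $(k,l)$ | (20, 5) | (50, 10) | (100, 10) | (100, 20) | (500, 30) |
|---|---|---|---|---|---|
| Equal total variance | 14.19 | 18.02 | 38.23 | 17.96 | 64.69 |
| $\gamma_V$ | 2.26 | 1.80 | 1.86 | 1.50 | 1.43 |

Table 1: Two parity levels matched to $P_{k,l}$. The first row is from Table 2 of Nayak and Zhai (2019).

## 4. Reproducing Interactive Surveys

Suppose a device stores $S$ and erases $X$. An interviewer then asks a series of questions, each depending on the earlier answers. The preceding theorems do not apply directly, because the device must answer each question without knowing the later ones.

**Definition 4.1.** *An interview plan is a finite tree of histories. At a nonterminal history $\tau$, the interviewer chooses one of finitely many questions $e$, and an answer $z$ leads to the history $\tau ez$. Let $q_\tau(x)$ be the product of the answer probabilities along $\tau$ when $X=x$, so that*
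$$q_\emptyset=1,\qquad q_\tau=\sum_zq_{\tau ez}\quad\text{for each }e.\tag{4.1}$$
*The plan has parity at most $\gamma$ if $\max q_\tau\le\gamma\min q_\tau$ for all $\tau$. It is reproduced from $S$ if there are functions $g_\tau(S)\ge0$ that satisfy (4.1) and $P'g_\tau=q_\tau$.*

Given such functions, the device answers $z$ with probability $g_{\tau ez}(S)/g_\tau(S)$. Note that the parity bound applies to the accumulated likelihoods. The sum of the privacy parameters of the individual questions is unrestricted.

**Theorem 4.1.** *Let $2\le l<k$. Every interview plan with parity at most $1+\sqrt\rho/35$ can be reproduced from the output of $P_{k,l}$.*

A single design is a plan with one question, so the statement fails for every parity bound above $1+9\sqrt\rho$. The order $\sqrt\rho$ is therefore optimal for all $k$ and $l$, and it does not depend on the length of the interview.

Now consider a *fully interactive survey* of $n$ people. At each of finitely many steps, the collector uses the transcript so far to choose a respondent and a design from finitely many options. Anyone may be chosen repeatedly. The survey is $\epsilon$-LDP if changing one person's category changes the probability of any transcript by a factor of at most $e^\epsilon$.

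**Corollary 4.1.** *If $e^\epsilon\le1+\sqrt\rho/35$, the transcript of any such $\epsilon$-LDP survey can be generated from independent responses $S_1,\ldots,S_n$ under $P_{k,l}$. It has exactly the correct distribution for every $(x_1,\ldots,x_n)$.*

*Proof.* The probability of a partial transcript has the form $c\prod_iq^{(i)}(x_i)$, where $c$ accounts for the collector's choices. By summation, the privacy condition also holds for partial transcripts. So, respondent $i$ faces a plan with parity at most $e^\epsilon$, in which a question is the part of the transcript since his last answer. Apply Theorem 4.1 to each respondent. By independence, a transcript then has probability $c\prod_iE[g^{(i)}(S_i)\mid X_i=x_i]=c\prod_iq^{(i)}(x_i)$. □

## 5. Discussion

For $\epsilon$ up to a constant multiple of $\sqrt\rho$, one round of locally $l$-diverse data supports any analysis that a finite $\epsilon$-LDP survey of the same people could support. Consequently, a risk lower bound for the noninteractive design $P_{k,l}$ also holds for all surveys covered by Corollary 4.1.

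These are statements about information. The set $S$ has infinite parity, and whoever holds it can exclude $k-l$ categories. The LDP guarantee applies to those who see only the reproduced output.

Two questions remain open. We do not know whether the upper bound in (3.2) is exact for all $k$ and $l$. We also do not know the sharp constant for interviews. The value $1/35$ has not been optimized, and for moderate $l$ the rule (3.1), which also respects (4.1), covers a wider range.

## 6. Appendix

For $v\in\mathbb R^k$, let $\bar v$ be the average of its entries, $|v|$ its Euclidean norm, and $\|v\|=|v|/\sqrt k$. We call $v$ *centered* if $\bar v=0$. Put $\kappa=\sqrt{2/\pi}$ and $s=l\sqrt\rho\ge1$. For centered $v$,
$$E_0[v(S)^2]=s^2\|v\|^2.\tag{6.1}$$

We write $U\le_{cx}V$, for random vectors or their laws, if $E\Phi(U)\le E\Phi(V)$ for all convex $\Phi$. We use three classical results.

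- If $U\le_{cx}V$ are integrable, they can be coupled so that $E[V\mid U]=U$ (Strassen, 1965).
- In simple random sampling from uniformly bounded populations, the standardized sample sum is asymptotically standard normal whenever its unstandardized variance tends to infinity (Hájek, 1960).
- A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982).

Outputs and histories of probability zero are discarded throughout.

### A. Proof of Theorem 3.1

The convex set $\{P'h:|h(S)|\le1\text{ for all }S\}$ has support function $u\mapsto\|Pu\|_1$. So, it contains the cube $[-\delta,\delta]^k$ if and only if $\delta\le\beta$.

Let $\delta=(\gamma-1)/(\gamma+1)$. For every $v$ in this cube, the design with rows $(1\pm v)/2$ is in $\mathcal C_\gamma$. Reproducing it requires $v=P'h$ with $|h|\le1$. This gives the upper bound in (3.2).

For the lower bound we use rejection sampling, as Bassily and Smith (2015) did to compress LDP reports. Let $Q\in\mathcal C_{1+\beta}$, and write $q_z=b_z+o_zd_z$, where $b_z$ is the minimum of $q_z$, $o_z$ is its range and $d_z\in[0,1]^k$. Then $o_z\le\beta b_z$, and so $\sum o_z\le\beta$. By the first paragraph, there are $t_z(S)\in[0,1]$ with $P't_z=(1-\beta)/2+\beta d_z$.

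The functions $g_z=o_zt_z/\beta$ have sum at most 1. They satisfy $P'g_z=q_z-c_z$, with constants $c_z=b_z-o_z(1-\beta)/(2\beta)\ge0$. The remainder $1-\sum g_z$ has conditional mean $\sum c_z$ for every $x$. Dividing it among the outputs in proportion to the $c_z$ reproduces $Q$.

We turn to (3.3). We have $\|Pu\|_1=(k/l)E_0|u(S)|\le\|u\|_1$, with equality when $u$ has constant sign. Otherwise, average $u$ over the permutations preserving $A=\{x:u_x>0\}$. This leaves $\|u\|_1$ unchanged and does not increase $\|Pu\|_1$. So, it suffices to consider $u=1_A-c/l$ with $0\le c\le l$, which gives the ratio in (3.3). Between consecutive integers $c$, it is a ratio of affine functions and hence monotone. This proves the formula.

Taking $u$ with $\lfloor k/2\rfloor$ entries equal to $1$, as many equal to $-1$, and any remaining entry $0$, we get the upper bound on $\beta$ from (6.1).

For the lower bound, let $\alpha=a/k$, $\mu=l\alpha$ and $\sigma^2=\mathrm{Var}(N_a)=s^2\alpha(1-\alpha)$. The Bernoulli representation bounds the fourth central moment by $3\sigma^4+\sigma^2$. By Hölder's inequality,
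$$E_0|N_a-\mu|\ge\frac{\sigma^2}{\sqrt{1+3\sigma^2}}\ge\frac{\min(\sigma,2\sigma^2)}{\sqrt7}\ge\frac{2l\alpha(1-\alpha)\sqrt\rho}{\sqrt7}.$$
With $D=E_0|N_a-c|$, we have $|c-\mu|\le D$ and $E_0|N_a-\mu|\le2D$. Hence
$$\alpha(l-c)+(1-\alpha)c=2l\alpha(1-\alpha)+(1-2\alpha)(c-\mu)\le\Big(\frac{2\sqrt7}{\sqrt\rho}+1\Big)D\le\frac{7D}{\sqrt\rho}.\qquad□$$

### B. Proof of Theorem 3.2

For the balanced vector $u$ used above, Hájek's theorem and (6.1) give $E_0|u(S)|\sim\kappa s$. So, $\beta\le(\kappa+o(1))\sqrt\rho$, and (3.2) gives $\gamma_*-1\le(2\kappa+o(1))\sqrt\rho$.

The matching lower bound needs two lemmas. The first is a convex order version of Linhart's (1977) theorem that segments minimize mean width for a given circumradius. Its proof adapts the partition argument for that theorem; see also Böröczky and Hug (2020).

**Lemma 6.1.** *If $V\in\mathbb R^M$ has mean zero and $|V|\le\kappa$, then $V\le_{cx}G$, where $G$ is standard normal in $\mathbb R^M$.*

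*Proof.* Let $\Phi$ be convex. Choose $b$ to minimize $\max_{|v|\le\kappa}[\Phi(v)-b'v]$. After subtracting an affine function from $\Phi$, we may assume that $b=0$ and that this maximum is $0$. Then $E\Phi(V)\le0$, and we must show that $E\Phi(G)\ge0$.

If the maximum is attained inside the ball, then $\Phi$ vanishes on the ball, and Jensen's inequality finishes the proof. Otherwise, all maximizers lie on the sphere. Their convex hull contains $0$, since a separating direction would improve $b$. Choose finitely many distinct maximizers $\kappa u_i$ whose convex hull contains $0$. A subgradient at $\kappa u_i$ is an outer normal to the ball, so
$$\Phi(y)\ge r_i(u_i'y-\kappa)\quad\text{for all }y,\text{ with some }r_i\ge0.$$

The sets $C_i=\{y:u_i'y=\max_ju_j'y\}$ partition $\mathbb R^M$ up to null sets. Write $G=tu_i+G^\perp$. Since $u_i'u_j<1$ for $j\ne i$, the event $G\in C_i$ has the form $t\ge t_0(G^\perp)$. Also, $t_0\ge0$, because $\max_ju_j'y\ge0$ for all $y$. A standard normal $t$ satisfies $E[t\mid t\ge t_0]\ge\kappa$ for $t_0\ge0$. So, $E[\Phi(G)1_{C_i}(G)]\ge0$ for each $i$. □

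**Lemma 6.2.** *Fix $M$ and $0<c<\kappa$. Let $y_1,\ldots,y_M\in\mathbb R^k$ be centered, with $\sum y_j=0$, $\|y_j\|\le c$ and $\|y_j\|_\infty\le4c$. Then $S$ can be randomized to an output $J$ with*
$$\Pr(J=j\mid X=x)=\frac1M\Big[m_j+\sqrt\rho\,\big(y_j(x)+e_j(x)\big)\Big],$$
*where each $e_j$ is centered, and $m_j\to1$ and $\|e_j\|_\infty\to0$ uniformly in the $y_j$ as $\min(l,k-l)\to\infty$.*

*Proof.* Let $y(x)=(y_1(x),\ldots,y_M(x))'$ and $\Gamma=k^{-1}\sum_xy(x)y(x)'$. Put $\sigma^2=\kappa^2-c^2$ and $\Sigma=\Gamma+\sigma^2I$. Let $d_j$ be the $j$th unit vector of $\mathbb R^M$ minus the constant vector $1/M$. Then $d_j'y(x)=y_j(x)$, so the vectors $\Sigma^{1/2}d_j$ have length at most $\kappa$. They also sum to zero.

By Lemma 6.1 and Strassen's theorem, there are functions $g_j\ge0$ with sum 1 such that, for $W\sim N(0,\Sigma)$,
$$Eg_j(W)=1/M,\qquad E[g_j(W)W]=\Sigma d_j/M.$$
Put $h_j(t)=Eg_j(t+\sigma G)$. Its first two derivatives are bounded in terms of $\sigma$ and $M$ only. For $V\sim N(0,\Gamma)$, differentiating the normal density gives
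$$Eh_j(V)=1/M,\qquad E\nabla h_j(V)=\Sigma^{-1}E[g_j(W)W]=d_j/M.\tag{6.2}$$

Let $V_S=s^{-1}\sum_{x\in S}y(x)$, and output $j$ with probability $h_j(V_S)$. Note that $s\to\infty$. For uniform $S$, the bounded Lipschitz distance between the law of $V_S$ and $N(0,\Gamma)$ tends to zero uniformly. Indeed, any sequence of instances has a subsequence along which $\Gamma$ converges. Along it, Hájek's theorem applies to each projection with positive limiting variance, and Chebyshev's inequality applies to the others. In particular, $m_j=ME_0h_j(V_S)\to1$.

Fix $x\ne x'$, and let $T$ be a uniform $(l-1)$-subset of the other $k-2$ categories. Sets containing both $x$ and $x'$ are equally likely under the two inputs. Therefore,
$$\Pr(j\mid x)-\Pr(j\mid x')=\frac{k-l}{k-1}\,E\Big[h_j\Big(V_T+\frac{y(x)}s\Big)-h_j\Big(V_T+\frac{y(x')}s\Big)\Big].$$
We can obtain $T$ from a uniform $S$ by deleting $x$ and $x'$, and then adding or deleting at most one random element. So, $V_T=V_S+O(1/s)$. Since $(k-l)/(k-1)=s\sqrt\rho$, Taylor's formula and (6.2) show that the last display equals
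$$\sqrt\rho\,\big[(y_j(x)-y_j(x'))/M+o(1)\big],$$
uniformly. Averaging over $x'$ proves the lemma. □

We now prove the lower bound. Fix $0<c<\kappa$ and $0<t<1/2$, and let $Q$ have parity at most $1+2(1-2t)c\sqrt\rho$. It suffices to show that $P\succeq Q$ for all such $Q$ once $\min(l,k-l)$ is large. Write
$$q_z=w_z\big[1+(1-2t)\sqrt\rho\,u_z\big],\qquad w_z=\bar q_z.$$
Then $\sum w_z=1$ and $\sum w_zu_z=0$. Each $u_z$ is centered with range at most $2c$, so $\|u_z\|\le c$ and $\|u_z\|_\infty\le2c$.

To remove the dependence on the number of outputs, we select among random candidates, a device familiar from channel simulation (see Shah et al., 2022). Fix $M$ with $4c/\sqrt M<t/15$. Draw $z_1,\ldots,z_M$ independently from $w$, and put
$$u^*=\frac1M\sum_ju_{z_j},\qquad y_j=\frac{c\,(u_{z_j}-u^*)}{c+\|u^*\|}.$$
These vectors satisfy the conditions of Lemma 6.2. Also, $|y_j(x)-u_{z_j}(x)|\le|u^*(x)|+2\|u^*\|$. Given $z_j$, the second moments of $u^*(x)$ and $\|u^*\|$ are at most $4c^2/M$ and $c^2/M$. Hence
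$$E\big[\,|y_j(x)-u_{z_j}(x)|\ \big|\ z_j\big]\le4c/\sqrt M.$$

Apply Lemma 6.2 and report $z_J$. This reproduces a design $Q_1$ with rows $w_z[m_z+\sqrt\rho(u_z+e_z)]$, where each $e_z$ is centered. For large $\min(l,k-l)$, uniformly in $Q$ and $z$,
$$\|e_z\|_\infty\le t/15,\qquad m_z\le(1-t)/(1-2t).$$
The columns of $Q_1$ sum to 1, so $\sum w_zm_z=1$ and $\sum w_ze_z=0$.

It remains to cancel the errors exactly. Define designs $Q_2$ and $Q_3$ with respective rows
$$w_z\Big[1-\frac{1-2t}{t}\sqrt\rho\,e_z\Big]\qquad\text{and}\qquad w_z\,\frac{1-t-(1-2t)m_z}{t}.$$
The parity of $Q_2$ is at most $1+\sqrt\rho/7$, so $P\succeq Q_2$ by the construction in Part A. The rows of $Q_3$ are constant, so $P\succeq Q_3$. Finally, $Q=(1-2t)Q_1+tQ_2+tQ_3$, and hence $P\succeq Q$. □

### C. Proof of Theorem 3.3

Taking $a=\lfloor k/2\rfloor$ and $c=1$ in (3.3) gives $\beta\le1-2\lfloor k^2/4\rfloor/[k(k-1)]$. The upper bounds follow from (3.2).

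Let $\gamma=3-4/k$, and suppose some $Q\in\mathcal C_\gamma$ is not reproduced. By separation, there are vectors $u_z$ such that $\sum u_z'q_z$ is larger for $Q$ than for every design $CP$ with the same outputs. We may replace $Q$ by a maximizer of this objective in $\mathcal C_\gamma$.

Let $K$ be the cone generated by $[1,\gamma]^k$. Linear programming duality gives a vector $b$ such that $b'1$ is the maximum value and $(u_z-b)'q\le0$ for all $z$ and all $q\in K$. Replace each $u_z$ by $u_z-b$. Now $Q$ has objective $0$, and every $CP$ has a negative objective.

Split each row of $Q$ into positive multiples of the vectors $1+(\gamma-1)1_A$, as in Kairouz et al. (2016). Index the pieces by $i$, with sets $A_i$, and let $u_i$ be the vector of the parent row. The vertex $1+(\gamma-1)1_{A_i}$ maximizes $u_i'q$ over $[1,\gamma]^k$, with value $0$. So,
$$u_i\ge0\text{ on }A_i,\qquad u_i\le0\text{ off }A_i,\qquad\gamma u_i(A_i)+u_i(A_i^c)=0.$$

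It is therefore enough to randomize $S$ to an output $i$ whose rows $r_i$ satisfy
$$r_i\ge\gamma t_i\text{ on }A_i,\qquad r_i\le t_i\text{ off }A_i\tag{6.3}$$
for some numbers $t_i$. Then $u_i'r_i\ge0$ for all $i$, and merging the pieces gives a contradiction.

Normalize the coefficients of the pieces to probabilities $w_i$. Since the columns of $Q$ sum to 1, the sum $\sum w_i1_{A_i}$ is a constant $\theta$. If $\theta=0$, all $A_i$ are empty and (6.3) is trivial. If $\theta>1/2$, every pair $S$ lies within some $A_i$. Reporting such an $i$ gives (6.3) with $t_i=0$.

Let $0<\theta\le1/2$. First, report $i$ with probability $w_i|S\cap A_i|/(2\theta)$. With $a_i=|A_i|$, this gives the rows
$$\frac{w_i}{2\theta(k-1)}\big[a_i+(k-2)1_{A_i}\big].\tag{6.4}$$
Since $(\gamma-1)k/2=k-2$, such a row satisfies (6.3) if its constant term $a_i$ is at most $k/2$.

For each $i$ with $a_i>k/2$, withhold probability $w_iH_i(S)/(2\theta)$ from output $i$. Here $H_i(S)$ equals $0$, $h_1$ or $h_2$ according as $|S\cap A_i|$ is $0$, $1$ or $2$, where
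$$h_1=1-\frac{k}{2a_i},\qquad h_2=\frac{2a_i-k}{a_i-1}\,h_1.$$
Both lie in $[0,1]$, so this much probability is available. For every $x$, whether in $A_i$ or not,
$$\sum_{y\ne x}H_i(\{x,y\})=a_ih_1=a_i-k/2.$$
Thus the constant term in (6.4) falls to $k/2$, and the chance of withholding does not depend on $X$.

Give the withheld probability to the outputs with $a_i<k/2$, in proportion to $w_i(k/2-a_i)$. This changes only their constant terms. These remain at most $k/2$, because $\sum w_ia_i=\theta k\le k/2$. So, (6.3) holds for all $i$. □

### D. Proof of Theorem 3.4

We first show that any three columns $p,q,r$ of a design in $\mathcal C_\gamma$ satisfy
$$\sum_z\frac{(q_z-r_z)^2}{p_z}\le(\gamma-1)^2\max\Big\{\frac1\gamma,\frac2{\gamma+2}\Big\}.\tag{6.5}$$
Bounds of this type with larger constants are known; see Asoodeh and Zhang (2024).

Take $(A,B)=(-1,1)/\gamma$ if $\gamma\le2$, and $(A,B)=(-2,\gamma)/[(\gamma+2)(\gamma-1)]$ otherwise. In both cases $A<0<B$, and
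$$A\gamma+2B\ge0,\qquad A+B(\gamma+1)=1,\qquad A\gamma+B(\gamma+1)\ge1/\gamma.$$
These give the scalar inequality $(q-r)^2/p\le(\gamma-1)^2[Ap+B(q+r)]$ on $\{1,\gamma\}^3$. By convexity and homogeneity, it holds on the cone generated by these points. Summing over $z$ gives the bound $(\gamma-1)^2(A+2B)$, which is (6.5).

Assume (ii). We may suppose that $f$ has range 2 and, by continuity, that $\boldsymbol\pi$ is interior. Put $\varphi(z)=\sum_iE[T\mid Z_i=z]$. Differentiating the identity $ET=f'\boldsymbol\pi$ shows that $E[\varphi(Z)\mid X=x]-f_x$ is constant in $x$. By projection and the Cauchy–Schwarz inequality,
$$n\mathrm{Var}(T)\ge n\sum_i\mathrm{Var}\big(E[T\mid Z_i]\big)\ge\mathrm{Var}\,\varphi(Z)=\mathrm{Var}(f_X)+E\,\mathrm{Var}(\varphi\mid X).$$
Use (6.5) with $p$ the column of $x$, and $q,r$ columns at which $f$ is largest and smallest. The Cauchy–Schwarz inequality then gives
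$$\mathrm{Var}(\varphi\mid X=x)\ge\min\{4\gamma,2\gamma+4\}/(\gamma-1)^2.$$

On the other hand, $n\mathrm{Var}(f'\hat{\boldsymbol\pi}_*)=\mathrm{Var}(f_X)+E\,\mathrm{Var}(\psi\mid X)$. Let $\sigma_x^2$ be the variance of $f$ over the $k-1$ categories other than $x$, with divisor $k-1$. It is at most $4\lfloor(k-1)^2/4\rfloor/(k-1)^2$. The finite population formula gives
$$\mathrm{Var}(\psi\mid X=x)=\frac{(k-1)^2(l-1)}{(k-l)(k-2)}\,\sigma_x^2\le\Lambda.$$
This proves (i).

Conversely, let $\boldsymbol\pi$ be concentrated at $x$, and let $f$ take the values $\pm1$ as evenly as possible on the other categories. Then $n\mathrm{Var}(f'\hat{\boldsymbol\pi}_*)=\Lambda$, whatever the value of $f_x$.

With $f_x=1$, apply Warner's design with parity $\gamma$ to $f_X$. The statistic $Z(\gamma+1)/(\gamma-1)$ is unbiased and has variance $4\gamma/(\gamma-1)^2$. With $f_x=0$, report $f_X$ with probability $\gamma/(\gamma+2)$, and each other value in $\{-1,0,1\}$ with probability $1/(\gamma+2)$. Then $Z(\gamma+2)/(\gamma-1)$ is unbiased and has variance $(2\gamma+4)/(\gamma-1)^2$. Taking sample means shows that (i) implies (ii). □

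### E. Proof of Theorem 4.1

We attach to each possible posterior of $X$ a distribution that describes how much uncertainty about $S$ must remain. The next lemma provides a family that can be maintained after any question. The argument is in the spirit of Burkholder's (1984) method of concave majorants, with the convex order in place of the order of the real line.

Let $\xi\in\{-1,1\}^k$ have independent fair signs, and let $N$ be the law of $3\xi$. For $|u|\le1/6$, let $M_u$ be the law of a vector $U$ with independent coordinates having densities $p_x(y)=(1+3u_xy)/2$ on $[-1,1]$. Define the probability measure
$$L_u=\tfrac34M_u+\big(\tfrac14-8|u|^2\big)N+8|u|^2\delta_0.$$
Its mean is $3u/4$, and $L_0\le_{cx}N$.

**Lemma 6.3.** *For every convex $\Phi$, the function $u\mapsto\int\Phi\,dL_u$ is concave on $|u|\le1/6$.*

*Proof.* By approximation and subtraction of an affine function, we may assume that $\Phi$ is smooth and $\Phi\ge\Phi(0)=0$. Let $F(u)=E\Phi(U)$. It suffices to show that the eigenvalues of $\nabla^2F$ are at most $21E\Phi(3\xi)$, since $\frac34\cdot21<16$.

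Put $b(y)=\frac34(1-y^2)$, so that $\partial p_x/\partial u_x=-b'$ and $b(\pm1)=0$. Let $a_x=b(U_x)/p_x(U_x)$, and let $H$ be the matrix with entries $H_{xx'}=E[\Phi_{xx'}(U)a_xa_{x'}]$, where subscripts on $\Phi$ denote derivatives. Then $H$ is positive semidefinite.

Integration by parts shows that $\nabla^2F$ agrees with $H$ off the diagonal. Its diagonal is zero, because $F$ is affine in each coordinate. So, its eigenvalues are at most $\mathrm{tr}\,H$.

Since $p_x\ge1/4$, we have $0\le a_x\le3$. Another integration by parts gives
$$H_{xx}\le3E[\Phi_{xx}(U)a_x]=18E[\Phi_x(U)\eta_x],\qquad\eta_x=\frac{U_x}{4p_x(U_x)}.$$
Here $|\eta_x|\le1$ and $E\eta_x=0$. With $W=U+\eta-u$, convexity and $\Phi\ge0$ give
$$\mathrm{tr}\,H\le18E\Phi(U+\eta)\le15E\Phi(6W/5)+3\Phi(6u).$$
The coordinates of $6W/5$ are independent, have mean zero and lie in $[-3,3]$. Hence $E\Phi(6W/5)\le E\Phi(3\xi)$.

For the last term, consider the set of vectors $E[3\xi h(\xi)]$, where $h$ is odd and $|h|\le1$. Its support function at $t$ is $3E|t'\xi|$, which is at least $\sqrt3|t|$ by Hölder's inequality and $E(t'\xi)^4\le3|t|^4$. So, the set contains $6u$. Jensen's inequality for the corresponding density $1+h\le2$ gives $\Phi(6u)\le2E\Phi(3\xi)$. Thus $\mathrm{tr}\,H\le21E\Phi(3\xi)$. □

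Now consider a plan with parity at most $\gamma$. Write $q_\tau=\bar q_\tau(1+v_\tau)$, so that $v_\tau$ is centered with range at most $\gamma-1$. With $Y_S=(k/l)1_S-1$, we have
$$P'g=E_0[g(S)(1+Y_S)].\tag{6.6}$$
In the first two cases below we assume only that $\gamma-1\le1/(34\sqrt l)$, and we allow $l=1$. This covers the theorem for $k\ge2l$, since $\rho\le1/l$.

*Case $k=2l$.* Here $|v_\tau|\le\sqrt{2l}\,(\gamma-1)/2\le1/48$. For centered $v$ with $|v|\le1/48$, let $D_v$ be the image of $L_{8v}$ under $y\mapsto(y-\bar y)/6$. It has mean $v$, and $\int\Phi\,dD_v$ is concave in $v$ for each convex $\Phi$.

Let $\mu_\emptyset$ be the law of $Y_S$ for uniform $S$. It is the uniform law on centered sign vectors. We claim that $D_0\le_{cx}\mu_\emptyset$. First, $D_0\le_{cx}(\xi-\bar\xi)/2$. This last vector is centered and lies in $[-1,1]^k$. As $k$ is even, it is the conditional mean of a random centered sign vector. Applying the same independent uniform permutation to both vectors proves the claim.

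We construct laws $\mu_\tau$ with $D_{v_\tau}\le_{cx}\mu_\tau$ by induction. Given $\mu_\tau$ and a question $e$, put $w_z=\bar q_{\tau ez}/\bar q_\tau$. Then $\sum w_z=1$ and $\sum w_zv_{\tau ez}=v_\tau$. By concavity,
$$\sum_zw_zD_{v_{\tau ez}}\le_{cx}D_{v_\tau}\le_{cx}\mu_\tau.$$
Strassen's theorem gives a mean preserving kernel that carries the mixture on the left to $\mu_\tau$. Let $\mu_{\tau ez}$ be the image of $D_{v_{\tau ez}}$ under this kernel. Then $D_{v_{\tau ez}}\le_{cx}\mu_{\tau ez}$ and $\sum_zw_z\mu_{\tau ez}=\mu_\tau$.

Each $\mu_\tau$ is supported on centered sign vectors and has mean $v_\tau$. So, the functions
$$g_\tau(S)=\bar q_\tau\,\mu_\tau(\{Y_S\})/\mu_\emptyset(\{Y_S\})$$
satisfy (4.1), and (6.6) gives $P'g_\tau=q_\tau$.

*Case $k>2l$.* Enlarge $S$ to a set $T$ by adding $l$ random categories. Given $T$ and $X=x\in T$, the set $S$ is uniform over the $l$-subsets of $T$ containing $x$. Apply the first case to the plan restricted to the categories in $T$, and average the resulting functions over $T$ given $S$.

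*Case $k<2l$.* Let $d=k-l$ and $\gamma-1\le\sqrt\rho/35$. Since $\sqrt\rho\le\sqrt d/l$, the centered vectors $(l/d)v_\tau$ have range at most $1/(35\sqrt d)$. The vectors
$$\tilde q_\tau=\bar q_\tau[1-(l/d)v_\tau]$$
are therefore positive. They are linear in $q_\tau$, so they satisfy (4.1), and they form a plan with parity at most $1+1/(34\sqrt d)$.

As $k>2d$, this plan is reproduced from $P_{k,d}$ by some functions $\tilde g_\tau$. Put $g_\tau(S)=\tilde g_\tau(S^c)$. Since $Y_S=-(d/l)[(k/d)1_{S^c}-1]$, identity (6.6) gives $P'g_\tau=q_\tau$. □

## References

[1] Asoodeh, S. and Zhang, H. (2024). Contraction of locally differentially private mechanisms. *IEEE Journal on Selected Areas in Information Theory*, 5, 385-395.

[2] Bassily, R. and Smith, A. (2015). Local, private, efficient protocols for succinct histograms. In *Proceedings of the 47th ACM Symposium on Theory of Computing*, pp. 127-135.

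[3] Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 265-272.

[4] Böröczky, K.J. and Hug, D. (2020). A reverse Minkowski-type inequality. *Proceedings of the American Mathematical Society*, 148, 4907-4922.

[5] Burkholder, D.L. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12, 647-702.

[6] Gladkov, N.A., Kolesnikov, A.V. and Zimin, A.P. (2020). The multistochastic Monge-Kantorovich problem. *arXiv:2008.07926*.

[7] Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 5, 361-374.

[8] He, K., Sandomirskiy, F. and Tamuz, O. (2021). Private private information. *arXiv:2112.14356*.

[9] Joseph, M., Mao, J., Neel, S. and Roth, A. (2019). The role of interactivity in local differential privacy. In *Proceedings of FOCS 2019*. *arXiv:1904.03564*.

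[10] Joseph, M., Mao, J. and Roth, A. (2020). Exponential separations in local differential privacy. In *Proceedings of SODA 2020*. *arXiv:1907.00813*.

[11] Kairouz, P., Oh, S. and Viswanath, P. (2016). Extremal mechanisms for local differential privacy. *Journal of Machine Learning Research*, 17, 1-51.

[12] Linhart, J. (1977). Kantenlängensumme, mittlere Breite und Umkugelradius konvexer Körper. *Archiv der Mathematik*, 29, 558-560.

[13] Nayak, T.K. and Zhai, X. (2019). A local *l*-diversity mechanism for privacy protected categorical data collection. Research Report Series, Statistics #2019-08, U.S. Census Bureau.

[14] Shah, A., Chen, W.-N., Ballé, J., Kairouz, P. and Theis, L. (2022). Optimal compression of locally differentially private mechanisms. In *Proceedings of AISTATS 2022*. *arXiv:2111.00092*.

[15] Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 423-439.

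[16] Vadhan, S. and Wang, T. (2021). Concurrent composition of differential privacy. In *Theory of Cryptography (TCC 2021)*, pp. 582-604.

[17] Vatutin, V.A. and Mikhailov, V.G. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications*, 27, 734-743.

[18] Wang, G. and Ding, J. (2021). Subset privacy: Draw from an obfuscated urn. *arXiv:2107.02013*.

[19] Warner, S.L. (1965). Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60, 63-69.

[20] Zhang, Z. (2026). Releasing one private state to decision-makers with unknown utilities. *arXiv:2612.08562*.
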